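# Inverse Correlation of Bayesian Cross Validation: a Criterion, a Lower Bound, and Non-Analytic Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

In analytic statistical models, the Bayes generalization error and the leave-one-out cross validation error add up asymptotically to $2\lambda/n$, where $\lambda$ is the real log canonical threshold. Watanabe proposed the adjusted cross validation to overcome this inverse correlation. We study how far the law and the improvement extend beyond analytic models.

First, suppose that the normalized log density ratios satisfy a Donsker and moment condition, and that the source is realizable or the prior volume is doubling. Then the law holds if and only if all direction-weighted prior volumes are regularly varying with index $\lambda$.

Second, consider realizable normal location models whose average loss and prior are analytic. The law holds if the mean is $C^\infty$. For every finite $j$, there are $C^j$ models in which both errors still have asymptotic mean $\lambda/n$, but their limiting correlation is $1-O(\lambda^{-1/2})$. In these models the mean square error of the adjusted cross validation with an equal split exceeds that of leave-one-out by a factor of order $\sqrt\lambda$. Both orders are extremal among such models with observations of fixed dimension.

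Third, for a regular normal model with a suitable fractal prior, the correlation is close to $+1$ at every source in the support of the prior.

## 1 Introduction

Cross validation is used to evaluate a statistical model and a prior when the information source is unknown. Its expectation is well understood, but a person who has one sample also wants to know whether it follows the generalization loss of that sample.

For models with an analytic log density, singular learning theory gives a negative answer. Let $G_n$ be the generalization loss and $C_n$ the leave-one-out cross validation loss (LOO). Let $L_0$ and $L_{0,n}$ be the average and empirical losses of the optimal parameter. Watanabe [14, 16] proved

$$(G_n-L_0)+(C_n-L_{0,n})=\frac{2\lambda}{n}+o_p(1/n),\tag{1}$$

where $\lambda$ is the real log canonical threshold (RLCT). In [17] he proposed the adjusted cross validation as a remedy and showed that it halves the variance in regular models. He also noted that (1) had no intuitive explanation.

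The RLCT is defined in [17] from the average loss and the prior alone, and it is interpreted there as a volume dimension. One may therefore ask whether (1), or at least the negative sign of the correlation, holds whenever this dimension governs the learning curve. We give three results on this question.

First, we find a necessary and sufficient condition for (1) (Theorem 1). We assume a Donsker and moment condition, together with realizability or a doubling prior volume. The criterion says that the prior distribution of the *direction* of the log density ratio changes slowly with the scale. It holds for realizable normal location models with an analytic average loss, an analytic prior, and a $C^\infty$ mean.

Second, we bound the possible failure of (1) in realizable normal location models of fixed dimension (Theorem 2). Suppose that the prior volume is regularly varying with index $\lambda\ge1/2$ and that the average error is asymptotic to $\lambda/n$. Then the correlation stays below $1-c\lambda^{-1/2}$, and the adjusted cross validation with an equal split loses at most a factor $C\sqrt\lambda$ against LOO in mean square error.

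Third, we attain both orders by models of any prescribed finite smoothness (Theorem 3). No number of partitions repairs the adjusted cross validation in these models. We also construct a fractal prior for which the correlation is near $+1$ at every source that the prior can generate (Theorem 4).

The closest earlier results are the sufficient conditions for (1) in [14, 16]. Their cumulant expansion is our starting point. In the unrealizable example of [15] the $1/n$ learning curve itself fails, whereas it is preserved in Theorem 3. Outside Bayesian theory, the weak or negative relation of cross validation to its realized target was studied in [1, 5], and lower bounds for $k$-fold cross validation were given in [8]. We know of no earlier converse to (1), and of no earlier example that preserves the learning curve while reversing the correlation.

Section 2 gives the framework. Sections 3, 4, and 5 contain the criterion, the lower bound, and the examples. Sections 6 and 7 discuss and summarize them.

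## 2 Mathematical Framework without Analyticity

### 2.1 Definitions

Let $X_1,\dots,X_n$ be independent with density $q$. Let $p(x|\theta)$ be a model, $\pi$ a prior probability, and $p(x|X^n)$ the posterior predictive density. We put

$$G_n=-\int q(x)\log p(x|X^n)\,dx,\qquad C_n=-\frac1n\sum_{i=1}^n\log p(X_i|X^n\setminus X_i).$$

The free energy $F_n$ is the minus log marginal likelihood. WAIC is

$$W_n=\frac1n\sum_{i=1}^n\{-\log p(X_i|X^n)+\mathbb V_\theta[\log p(X_i|\theta)]\},$$

where $\mathbb V_\theta$ is the posterior variance.

We assume that $L(\theta)=-\int q\log p(\cdot|\theta)$ is finite and attains its minimum $L_0$, and that all minimizers give the same density $p_0$. With $L_{0,n}=-n^{-1}\sum_i\log p_0(X_i)$, define

$$g_n=n(G_n-L_0),\qquad c_n=n(C_n-L_{0,n}).$$

Thus (1) says that $g_n+c_n\to2\lambda$ in probability.

**Directions and volumes.** Put $K=L-L_0$ and $r=\sqrt{2K}$. The *direction* $a_\theta$ is defined by

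$$\log\frac{p(x|\theta)}{p_0(x)}=r(\theta)a_\theta(x)-\frac{r(\theta)^2}{2},$$

with $a_\theta=0$ when $K(\theta)=0$. It has mean zero under $q$. We use the following condition, which is of a type familiar from likelihood ratio theory [4, 7]. Suprema are assumed measurable.

> **(A)** The class $\{a_\theta\}$ is $q$-Donsker and has an envelope $\bar a$ with finite moments of all orders.

Under (A), the closure $\mathcal A$ of the class in $L^2(q)$ is compact. The process $\xi_n(a)=n^{-1/2}\sum_i a(X_i)$ converges in law, in the supremum norm, to a continuous Gaussian process $\xi$ on $\mathcal A$.

For $f\in C(\mathcal A)$, put

$$\mathrm{Prob}_f(\varepsilon)=\int_{K(\theta)\le\varepsilon}f(a_\theta)\,\pi(d\theta),\qquad \mathrm{Prob}=\mathrm{Prob}_1 .$$

We always assume $\mathrm{Prob}(\varepsilon)>0$ for $\varepsilon>0$. A positive function $V$ is *regularly varying with index* $\lambda$ if $V(s\varepsilon)/V(\varepsilon)\to s^\lambda$ as $\varepsilon\to0$ for every $s>0$. Regular variation of $\mathrm{Prob}$ implies the doubling condition

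> **(D)** $\ \sup_{\varepsilon>0}\mathrm{Prob}(4\varepsilon)/\mathrm{Prob}(\varepsilon)<\infty$.

**Normal location models.** By this term we mean $p(\cdot|\theta)=\mathcal N(\mu(\theta),I_N)$ with a realizable source, translated so that $q=\mathcal N(0,I_N)$. The matrix factorization of [17] is an example. Here $r=|\mu|$ and $a_\theta(x)=x\cdot\mu/|\mu|$, so (A) holds for every measurable $\mu$.

Such a model has *analytic loss* if the following hold.

- The parameter set is compact, is defined by polynomial inequalities, and is the closure of its interior.
- The prior has a positive analytic density.
- $K=|\mu|^2/2$ is analytic and nonconstant on a connected neighborhood of the parameter set.

In this case $\mathrm{Prob}(\varepsilon)\sim c\,\varepsilon^\lambda(\log1/\varepsilon)^{m-1}$, where $\lambda$ and $m$ are the RLCT and its multiplicity [13].

**Rescaled cross validations.** A *rescaled cross validation of size* $l=l_n\to\infty$ is

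$$b_n=l\sum_{i,T}w_{i,T}\log\frac{p_0(X_i)}{p(X_i|X_T)}.\tag{2}$$

Here $T\subset\{1,\dots,n\}$, $|T|\in\{l-1,l\}$, and $i\notin T$. The weights are nonrandom, nonnegative, and sum to one. The quantity $b_n/n$ estimates $G_n-L_0$.

The adjusted cross validation of [17], in its rescaled form, is the case $T=\{1,\dots,l\}\setminus\{i\}$ with weight $1/n$ for each $i$. The *equal split* is $n=2l$. The versions in [17] that partition the sample into several blocks also have the form (2), with $l\le n/2$.

### 2.2 Asymptotic expansion

Let $\nu_n$ be the image of $\pi/\mathrm{Prob}(1/(2n))$ under $\theta\mapsto(t,a)=(\sqrt n\,r(\theta),a_\theta)$. Under (D) there are constants $C,\kappa$ such that

$$\nu_n(t\le1)=1,\qquad \nu_n(t\le x)\le C(1+x)^\kappa.\tag{3}$$

For a measure $\nu$ and a bounded function $\zeta(a)$, let $\langle\cdot\rangle$ be the average under the probability proportional to $e^{t\zeta(a)-t^2/2}\nu(dt,da)$. For $(\nu_n,\xi_n)$ this is the posterior average, read as an integral over $\theta$. With $\|\cdot\|$ the norm of $L^2(q)$, define

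$$v(\nu,\zeta)=\langle t^2-t\zeta\rangle,\qquad u(\nu,\zeta)=\langle t\zeta\rangle-\langle\|ta\|^2\rangle+\|\langle ta\rangle\|^2.$$

Let $\nu^s$ be the image of $\nu$ under $t\mapsto st$, and put $Z(s,\zeta)=\int e^{st\zeta-s^2t^2/2}d\nu$. Then

$$v(\nu^s,\zeta)=-s\,\partial_s\log Z(s,\zeta).\tag{4}$$

**Lemma 1.** *Assume (A) and (D).*

1. *The variables $g_n+c_n-v(\nu_n,\xi_n)$, $\ g_n-c_n-u(\nu_n,\xi_n)$, and $n(W_n-C_n)$ tend to zero in $L^p$ for every $p<\infty$. Also $F_n=nL_{0,n}-\log\mathrm{Prob}(1/(2n))+O_p(1)$.*
2. *Every sequence of sample sizes has a subsequence along which $\nu_n$ converges vaguely to a nonzero measure $\nu$. Along it, for every $s>0$ and $n'=\lfloor s^2n\rfloor$,*
$$(g_{n'}+c_{n'},\ g_{n'}-c_{n'})\to(v(\nu^s,\xi),\ u(\nu^s,\xi))$$
*in law and in all moments.*

We call such a $\nu$ a *limit measure*. It is an analogue of a tangent measure [10].

*Proof.* Let $|\zeta|\le M$ and $1/2\le\beta\le3/2$. By (3), the total mass of $e^{t\zeta-\beta t^2/2}\nu_n$ is at least $e^{-M-1}$. For $t\ge8(M+1)$ the exponent is at most $-t^2/16-4(M+1)^2$. Hence

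$$\frac{\int t^pe^{t\zeta-\beta t^2/2}d\nu_n}{\int e^{t\zeta-\beta t^2/2}d\nu_n}\le C_p(1+M)^p.\tag{5}$$

The same bound holds for vague limits of $\nu_n$.

We use two standard consequences of (A) [12, Sections 2.3, 2.10, 2.14]. All moments of $\|\xi_n\|_\infty$ are bounded in $n$. The products $a_\theta a_{\theta'}$ obey the uniform law of large numbers in probability, and hence, by the envelope condition, in every $L^p$.

Put $Y(x)=ta(x)/\sqrt n-t^2/(2n)$ and $\chi_x(s)=\log\langle e^{sY(x)}\rangle$, using the posterior average. Then

$$g_n=-n\,\mathbb E_X[\chi_X(1)],\qquad c_n=\sum_i\chi_{X_i}(-1),\qquad n(W_n-L_{0,n})=\sum_i\{\chi''_{X_i}(0)-\chi_{X_i}(1)\}.$$

For $|s|\le1$ and $n\ge2$, the posterior tilted by $e^{sY(x)}$ has the form in (5), with $M=\|\xi_n\|_\infty+\bar a(x)$. Since $\chi_x'''(s)$ is the third central moment of $Y(x)$ under this law,

$$|\chi_x'''(s)|\le Cn^{-3/2}(1+\|\xi_n\|_\infty+\bar a(x))^6.\tag{6}$$

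Let $\tau=\langle\|ta\|^2\rangle-\|\langle ta\rangle\|^2$. By (5) and the uniform law of large numbers, both $n\mathbb E_X[\chi_X''(0)]$ and $\sum_i\chi_{X_i}''(0)$ equal $\tau+o(1)$ in every $L^p$. Taylor's formula now gives, in every $L^p$,

$$g_n=\tfrac12\langle t^2\rangle-\tfrac12\tau+o(1),\qquad c_n=\tfrac12\langle t^2\rangle-\langle t\xi_n\rangle+\tfrac12\tau+o(1).$$

It gives the same expansion for $n(W_n-L_{0,n})$ as for $c_n$. By (3), $\log\int e^{t\xi_n-t^2/2}d\nu_n=O_p(1)$, which is the assertion about $F_n$.

For part 2, (3) and the compactness of $\mathcal A$ give a vague limit with $\nu(t\le1)\ge1$. Along the subsequence, constant multiples of $\nu_{n'}$ converge to $\nu^s$, and such multiples do not affect $u$ or $v$. If $\zeta_n$ converges uniformly to a continuous $\zeta$, then $(v,u)(\nu_{n'},\zeta_n)\to(v,u)(\nu^s,\zeta)$, because (3) controls the tails. The extended continuous mapping theorem gives convergence in law, and (5) gives convergence of moments. ∎

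## 3 Criterion for Inverse Correlation

**Theorem 1.** *Assume (A), and assume either $q=p_0$ or (D). Let $\lambda>0$. Then (1) holds if and only if $\mathrm{Prob}_f$ is regularly varying with index $\lambda$ for every strictly positive $f\in C(\mathcal A)$.*

The condition resembles multivariate regular variation [11], but the distribution of directions need not converge.

*Proof of sufficiency.* The choice $f=1$ gives (D), and shows that $\nu(t\le s)=s^{2\lambda}$ for every limit measure $\nu$. For general $f$ we obtain

$$\int_{t\le s}f(a)\,d\nu=s^{2\lambda}\int_{t\le1}f(a)\,d\nu\qquad(s>0).\tag{7}$$

Thus $\nu$ is the product of $t^{2\lambda-1}dt$ and a measure on $\mathcal A$. The identity

$$\int_0^\infty\frac{d}{dt}\bigl(t^{2\lambda}e^{t\zeta-t^2/2}\bigr)dt=0$$

gives $v(\nu,\zeta)=2\lambda$ for every $\zeta$. Lemma 1 proves (1).

*Proof of necessity.* We first derive (D) when $q=p_0$. In this case $g_n\ge0$, and Jensen's inequality gives

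$$g_n+c_n\ge\langle t^2/2-t\xi_n\rangle\ge\langle t^2\rangle/4-\|\xi_n\|_\infty^2.$$

By (1), there is an $M$ such that, for every large $n$, some sample satisfies $\|\xi_n\|_\infty\le M$ and $\langle t^2\rangle\le M^2$. Its posterior gives mass at least $3/4$ to $\{t\le2M\}$. Therefore

$$e^{-40M^2}\pi(t\le8M)\le\int e^{t\xi_n-t^2/2}d\pi\le\tfrac43e^{M^2/2}\pi(t\le2M).$$

So $\mathrm{Prob}(32M^2/n)\le C\,\mathrm{Prob}(2M^2/n)$ for all large $n$, which implies (D).

Now let $\nu$ be a limit measure. By (1) and Lemma 1, $v(\nu^s,\xi)=2\lambda$ almost surely for each $s$. By continuity, $v(\nu^s,\zeta)=2\lambda$ for every $\zeta$ in the support of the law of $\xi$ in $C(\mathcal A)$. This support contains the Cameron–Martin functions $\zeta_y(a)=(y,a)$ for $y\in L^2(q)$. Integrating (4) gives $Z(s,\zeta_y)=s^{-2\lambda}Z(1,\zeta_y)$. Hence, for all $\beta>0$ and all $y$,

$$\int e^{(y,ta)-\beta^2t^2/2}d\nu^s=Z(s\beta,\zeta_{y/\beta})=s^{-2\lambda}\int e^{(y,ta)-\beta^2t^2/2}d\nu .$$

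By uniqueness of Laplace transforms, $\nu^s$ and $s^{-2\lambda}\nu$ have the same image under $(t,a)\mapsto(t^2,ta)$. Since $\lambda>0$, this forces $\nu(t=0)=0$. The map is injective on $\{t>0\}$, so $\nu^s=s^{-2\lambda}\nu$.

Thus every limit measure satisfies (7) and has no atom in $t$. It follows that $\mathrm{Prob}_f(s^2\varepsilon)/\mathrm{Prob}_f(\varepsilon)\to s^{2\lambda}$ along $\varepsilon=1/(2n)$. Monotonicity of $\mathrm{Prob}_f$ extends the limit to all $\varepsilon\to0$. ∎

**Corollary 1.** *A normal location model with analytic loss satisfies (1) if $\mu$ is $C^\infty$.*

*Proof.* We apply resolution of singularities to $K$ alone, in the following form [13, Chapters 4 and 6]. Near $\{K=0\}$, the prior is a finite sum of images of measures on cubes $[0,1]^d$ under analytic maps $\theta(y)$. On each cube, $K(\theta(y))$ is a constant multiple of a monomial $y^{2k}$. The restrictions of these measures to $\{K\le\varepsilon\}$, divided by $\varepsilon^\lambda(\log1/\varepsilon)^{m-1}$, converge weakly to finite measures which are not all zero.

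Each component of $\mu(\theta(y))$ is smooth and is bounded by $Cy^k$. Taylor's formula, applied to one variable at a time, shows that it equals $y^k$ times a smooth function. Hence $\mu/|\mu|$ extends continuously to each cube. It follows that $\mathrm{Prob}_f(\varepsilon)\sim c_f\,\varepsilon^\lambda(\log1/\varepsilon)^{m-1}$ with $c_f>0$ for every strictly positive $f$. Theorem 1 applies. ∎

## 4 Lower Bound for Normal Location Models

**Theorem 2.** *For each $N$ there is a constant $C_N$ with the following property. Consider a normal location model in $\mathbb R^N$ such that $\mathrm{Prob}$ is regularly varying with index $\lambda\ge1/2$ and $\mathbb E[g_n]\to\lambda$. Then*

$$\liminf_{n\to\infty}\{1-\mathrm{Corr}(g_n,c_n)\}\ge\frac1{C_N\sqrt\lambda}.$$

*Moreover, the adjusted cross validation $b_n$ with an equal split satisfies*

$$\limsup_{n\to\infty}\frac{\mathbb E[(b_n-g_n)^2]}{\mathbb E[(c_n-g_n)^2]}\le C_N\sqrt\lambda.$$

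*Proof.* **Step 1. Gaussian identities.** Identify a direction with a unit vector $e$, and put $h=te$. Both $\xi_n$ and $\xi$ have the form $e\mapsto z\cdot e$ with $z\sim\mathcal N(0,I_N)$. Let

$$\bar h=\langle h\rangle=\nabla_z\log Z,\qquad \Sigma=\nabla_z\bar h$$

be the mean and covariance of $h$. Then

$$u=z\cdot\bar h-\operatorname{div}\bar h,\qquad u+v=|\bar h|^2.$$

By (5), these functions and their derivatives grow polynomially in $z$. Gaussian integration by parts gives $\mathbb E[uF]=\mathbb E[\bar h\cdot\nabla F]$ for every such function $F$. Take $F=1$ and $F=u$, and integrate the term $\bar h\cdot\Sigma z$ by parts once more. This gives the second order Stein identity [2]:

$$\mathbb E[u]=0,\qquad \mathbb E[u^2]=\mathbb E|\bar h|^2+\mathbb E\operatorname{tr}(\Sigma^2).\tag{8}$$

These identities need only (D), and they hold for $\nu_n$ as well as for limit measures.

Fix a limit measure $\nu$, and write $g=(v+u)/2$ and $c=(v-u)/2$. Let $\bar h_s$ be the mean associated with $\nu^s$. Lemma 1 and $\mathbb E[g_n]\to\lambda$ give $\mathbb E|\bar h_s|^2=2\lambda$ for all $s$. By (4),

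$$\mathbb E[uv]=\mathbb E[\bar h\cdot\nabla v]=-\tfrac12\,\partial_s\mathbb E|\bar h_s|^2\big|_{s=1}=0.$$

Consequently $\mathbb E[v]=2\lambda$, $\ \mathbb V[u]\ge2\lambda$, and

$$\mathbb V[g]=\mathbb V[c]=\frac{\mathbb V[u]+\mathbb V[v]}4,\qquad 1-\mathrm{Corr}(g,c)=\frac{2\mathbb V[u]}{\mathbb V[u]+\mathbb V[v]}.\tag{9}$$

**Step 2. The radial part.** Put $R=\sqrt{2\lambda}\ge1$, and let $P_z$ be the probability that defines $\langle\cdot\rangle$. Under $P_0$, the density of $t$ is proportional to $t^{R^2-1}e^{-t^2/2}$, and the second moment is $R^2$. The mode is $t_0=\sqrt{R^2-1}$. The second derivative of the log density is at most $-1$ everywhere and at least $-2$ for $t\ge t_0$. So the density is at most $Ce^{-(t-t_0)^2/2}$, and $\int e^{(t-R)^2/4}dP_0\le C$.

The entropy inequality and Jensen's inequality give

$$\tfrac14\langle(t-R)^2\rangle-\log C\le\mathrm{KL}(P_z\|P_0)\le z\cdot(\bar h(z)-\bar h(0))\le|z|\,(2R+\langle|t-R|\rangle).$$

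Hence, with an absolute constant,

$$\langle(t-R)^2\rangle\le CR(1+|z|)^2.\tag{10}$$

Since $v=\langle t^2\rangle-z\cdot\bar h$, we also have

$$v-R^2=2R\langle t-R\rangle+O\bigl(R(1+|z|)^2\bigr).\tag{11}$$

Therefore $\mathbb V[v]\le C_NR^3$. Together with $\mathbb V[u]\ge R^2$ and (9), this proves the first assertion.

**Step 3. The adjusted cross validation.** For $n=2l$,

$$b_n=\tfrac12(c_l+g_l+\eta),\qquad \eta=\sum_{i>l}\log\frac{q(X_i)}{p(X_i|X^l)}-g_l .$$

Given $X^l$, the variable $\eta$ has mean zero and variance at most $l\,\mathbb E_X[\chi_X(1)^2]$, where $\chi$ is formed from $X^l$. By (5) and (6), $\sqrt l\,\chi_X(1)=\bar h\cdot X+o(1)$ in $L^2$. So $\limsup\mathbb E[\eta^2]\le R^2$. Now

$$2(b_n-g_n)=(g_l+c_l-2\lambda)-(g_n+c_n-2\lambda)+\eta+(c_n-g_n).$$

Asymptotically, each of the first three terms has mean square at most $C_NR^3$, and the last has mean square at least $R^2$. The second assertion follows. ∎

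## 5 Reversal of Inverse Correlation

### 5.1 Finitely smooth models

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every integer $j\ge1$ and every rational $\lambda\ge C$, there is a normal location model in $\mathbb R^5$ with analytic loss and RLCT $\lambda$, in which $\mu$ is $C^j$, $K$ is a polynomial, and the following hold.*

1. *$F_n=nL_{0,n}+\lambda\log n+O_p(1)$ and $W_n=C_n+o_p(1/n)$. The pair $(g_n,c_n)$ converges in law and in all moments, and both limiting means are $\lambda$.*
2. *$\lim_n\mathrm{Corr}(g_n,c_n)\ge1-C/\sqrt\lambda$.*
3. *Every rescaled cross validation with $\limsup l_n/n\le\alpha<1$ satisfies $\mathbb E[b_n]\to\lambda$ and*
$$\liminf_{n\to\infty}\frac{\mathbb E[(b_n-g_n)^2]}{\mathbb E[(c_n-g_n)^2]}\ge\frac{(1-\sqrt\alpha)^2}{C}\sqrt\lambda .$$

*Furthermore, for each $j$, every number in $[-1,1)$ is the limiting correlation in some $C^j$ normal location model with analytic loss that satisfies part 1.*

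*Proof.* **Step 1. Construction.** Choose positive integers $k,d$ with $2k-1\ge j$ and $\lambda=d/(4k)$. Put $R=\sqrt{2\lambda}$ and $\omega=\sqrt R$. Let $O_\varphi$ rotate the first two coordinates of $\mathbb R^5$ through the angle $\varphi$. On the unit sphere $S^4$, define

$$I(e')=\max_{\psi\in\mathbb R}\{-(O_\psi e')_1-\psi^2\}.\tag{12}$$

The function in braces has second derivative in $[-3,-1]$. So its maximizer is unique, and $I$ is analytic by the implicit function theorem. Also $|I|\le1$.

The parameter is $(w,y)\in\mathbb R^d\times\mathbb R^5$ with $|w|\le1$ and $1\le|y|\le2$. The mean and the prior density are

$$\mu(w,y)=r\,O_{\omega\log r}\frac y{|y|},\quad r=|w|^{2k},\qquad \pi(w,y)\propto\exp\{-R\,I(y/|y|)\},$$

with $\mu=0$ at $w=0$. The image of $\mu$ is a union of logarithmic spirals. The function $|w|^{2k(1+i\omega)}$ is $C^{2k-1}$, and so is $\mu$. We have $K=|w|^{4k}/2$ and $\mathrm{Prob}(\varepsilon)=(2\varepsilon)^\lambda$ for $\varepsilon\le1/2$. Hence the RLCT is $\lambda$.

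**Step 2. The limit law.** Every limit measure is, up to a constant factor, a rotation of the measure $\nu$ given by

$$h=t\,O_{\omega\log(t/R)}e',\qquad d\nu=t^{R^2-1}e^{-RI(e')}dt\,de'.$$

The law of $z$ is rotation invariant, so the law of $(u,v)$ is the same for all limit measures. Moreover, $\nu^s$ is $s^{-2\lambda}$ times a rotation of $\nu$. Thus

$$\mathbb E\log Z(s,z)=\mathbb E\log Z(1,z)-2\lambda\log s,$$

and (4) gives $\mathbb E[v]=2\lambda$. Since $\mathbb E[u]=0$, Lemma 1 proves part 1. Formulas (8)–(11) now apply. We shall prove that, for large $R$,

$$\mathbb V[u]\le CR^2,\qquad \mathbb V[v]\ge R^3/C.\tag{13}$$

All constants in the rest of this proof are absolute.

**Step 3. Restriction of the angle.** Put $\varphi=\sqrt R\log(t/R)$ and $e=O_\varphi e'$, so that $h=te$. With respect to $de\,d\varphi$, the density of $P_z$ is proportional to

$$\exp\{t\,z\cdot e-B(\varphi)-RI(O_{-\varphi}e)\},\tag{14}$$

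where

$$B(\varphi)=\frac{t^2-R^2}2-R^2\log\frac tR=\frac{R^2}2\Bigl(e^{2\varphi/\sqrt R}-1-\frac{2\varphi}{\sqrt R}\Bigr).$$

The function $B$ is convex, $B\ge(t-R)^2/2$, and $B(\varphi)/R\to\varphi^2$. For large $R$, therefore, $B\le2R$ on $[-1,1]$ and $B\ge4R|\varphi|$ for $|\varphi|\ge5$.

Suppose $|z|^2\le R$. Then $|(t-R)z\cdot e|\le B/2+R$. After subtracting $Rz\cdot e$, the exponent in (14) lies between $-3B/2-2R$ and $-B/2+2R$. Conditioning on $e$, we obtain

$$P_z(|\varphi|>5)\le e^{7R}\int_{|\varphi|>5}e^{-2R|\varphi|}d\varphi\le e^{-3R}.\tag{15}$$

**Step 4. Concentration.** Put $\Delta(e,\varphi)=I(O_{-\varphi}e)+e_1+\varphi^2$. This is the maximum in (12) minus the value at $\psi=\varphi$, where the derivative equals $e_2-2\varphi$. The bounds on the second derivative give

$$\tfrac16(e_2-2\varphi)^2\le\Delta\le\tfrac12(e_2-2\varphi)^2.\tag{16}$$

Let $\tilde z=z+(1,0,0,0,0)$, which we may assume nonzero, and define

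$$e^*=\tilde z/|\tilde z|,\qquad \varphi^*=e_2^*/2,\qquad x=\sqrt R\,\{|e-e^*|^2+(\varphi-\varphi^*)^2\}^{1/2}.$$

Up to a constant, the exponent in (14) equals

$$-R\Bigl\{\frac{|\tilde z|}2|e-e^*|^2+\Delta\Bigr\}+\Bigl\{(t-R)z\cdot e-B(\varphi)+R\varphi^2\Bigr\}.$$

On $|\varphi|\le5$, the quantities $t-R$, $dt/d\varphi$, and $B'-2R\varphi$ are all $O(\sqrt R)$. So the second braces have Lipschitz constant $O((1+|z|)\sqrt R)$ on $S^4\times[-5,5]$. By (16), the exponent minus its value at $(e^*,\varphi^*)$ lies on this set between

$$-Mx^2-Mx\quad\text{and}\quad-\delta x^2+Mx,$$

where $M=C(1+|z|)\ge1$ and $\delta=\min(|\tilde z|,1)/C\le1$.

Let $V_1$ be the volume of $\{x\le1\}$. The normalizing integral is at least $e^{-2M}V_1$, and the volume of $\{x\le s\}$ is at most $Cs^5V_1$ for $s\ge1$. For $x\ge4M/\delta$ we have $-\delta x^2+Mx+2M\le-2x$. Therefore

$$\langle x^2\,1_{\{|\varphi|\le5\}}\rangle\le(4M/\delta)^2+C\le C'H(z),\qquad H(z)=\frac{(1+|z|)^2}{\min(|\tilde z|,1)^2}.\tag{17}$$

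By (15) and (17), $\langle|e-e^*|^2\rangle\le CH(z)/R$ when $|z|^2\le R$. For $|z|^2>R$ the same inequality follows from $|e-e^*|\le2$.

**Step 5. Proof of (13).** By (10) and Step 4,

$$\operatorname{tr}\Sigma\le\langle|te-Re^*|^2\rangle\le2\langle(t-R)^2\rangle+2R^2\langle|e-e^*|^2\rangle\le CRH(z).$$

We have $\mathbb E[H(z)^2]<\infty$, because $|\tilde z|^{-4}$ is locally integrable in dimension five. Since $\mathbb E|\bar h|^2=R^2$, formula (8) gives $\mathbb V[u]\le CR^2$.

Next fix $z$ and let $R\to\infty$. By (15) and (17),

$$(t-R)/\sqrt R=\sqrt R\,(e^{\varphi/\sqrt R}-1)\to\varphi^*$$

in $P_z$-probability. Its second moment is bounded by (10), so its mean converges too. Formula (11) gives $(v-R^2)/R^{3/2}\to z_2/|\tilde z|$. By Fatou's lemma,

$$\liminf_{R\to\infty}\mathbb V[v]/R^3\ge\mathbb E[z_2^2/|\tilde z|^2]>0.$$

This proves (13). Part 2 follows from (9).

**Step 6. Rescaled cross validations.** Let $U_l$ be the U-statistic of $X^n$ with kernel $c_l$. The average of (2) over all permutations of the sample is

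$$\bar b_n=\gamma_nU_l+(1-\gamma_n)\frac l{l+1}U_{l+1}$$

for some $\gamma_n\in[0,1]$. In particular $\mathbb E[b_n]\to\lambda$. Hoeffding's inequality $\mathbb V[U_l]\le(l/n)\mathbb V[c_l]$ [6] gives $\limsup\mathbb V[\bar b_n]\le\alpha\mathbb V[c]=\alpha\mathbb V[g]$.

Since $g_n$ is permutation invariant, Jensen's inequality and the triangle inequality give

$$\liminf_n\mathbb E[(b_n-g_n)^2]\ge\liminf_n\mathbb V[\bar b_n-g_n]\ge(1-\sqrt\alpha)^2\,\mathbb V[g].$$

Here $\mathbb V[g]\ge\mathbb V[v]/4$, while $\mathbb E[(c_n-g_n)^2]\to\mathbb V[u]$. Part 3 follows from (13).

Finally, keep the prior fixed and let $\omega$ vary in $[0,\sqrt R]$. Step 2 holds for every $\omega$. By (5), dominated convergence, and $\mathbb V[u]\ge2\lambda$, the limiting correlation is continuous in $\omega$. At $\omega=0$ it equals $-1$ by Corollary 1. Since $\lambda$ can be arbitrarily large, every value in $[-1,1)$ is attained. ∎

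### 5.2 Reversal at every source of a prior

In the framework of [17], the source is itself random, and the ideal prior is its distribution. The next theorem shows that the correlation can be reversed even for the ideal prior. Moments are taken conditionally on the source.

**Theorem 4.** *For every $0<\epsilon<1$ there are an integer $N$ and a compactly supported prior for the model $\mathcal N(\theta,I_N)$ with the following property. For every source $q=\mathcal N(\theta_0,I_N)$ with $\theta_0$ in the support of the prior,*

$$\limsup_{n\to\infty}\frac{\mathbb E[(c_n-g_n)^2]}{\mathbb V[g_n]}\le\epsilon,\qquad \liminf_{n\to\infty}\mathrm{Corr}(g_n,c_n)\ge\sqrt{1-\epsilon}.$$

The construction repeats, at every scale, the classical decoding threshold for orthogonal signals. The estimates in Step 1 are of the kind used for the random energy model [3].

*Proof.* Take large integers $M$ and $J$. Put $D_*=\sqrt{2\log M}$ and $N=MJ$. Divide the coordinates into $J$ blocks of size $M$, with basis vectors $\mathbf e(b,i)$. The prior is the law of

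$$\theta=\sum_{j\ge0}e^{-j/D_*}\,\mathbf e(j\bmod J,\ i_j),$$

where the digits $i_j$ are independent and uniform on $\{1,\dots,M\}$. We take $J$ so large that $\gamma=e^{-J/D_*}\le1/5$.

If two points first differ at digit $j$, their distance is comparable to $e^{-j/D_*}$. Hence (D) holds at every point of the support. By Lemma 1 and (8), it suffices to compare $\mathbb E|\bar h|^2+\mathbb E\operatorname{tr}(\Sigma^2)$ with $\mathbb V[|\bar h|^2/2]$ for the posterior of $h=\sqrt n(\theta-\theta_0)$. Both quantities are sums over the independent blocks. We call $D_j=\sqrt n\,e^{-j/D_*}$ the *strength* of digit $j$.

**Step 1. One digit.** Consider a block containing only one digit, of strength $D=D_*+x$, whose true value is 1. The posterior weights are $w_1\propto e^{Dz_1+D^2}$ and $w_i\propto e^{Dz_i}$ for $i\ge2$. Put $w_*=\max_iw_i$ and $S=\sum_{i\ge2}e^{Dz_i}$. We have $\bar h=D(w-\mathbf e_1)$ and $\Sigma=D^2(\operatorname{diag}w-ww^{\mathsf T})$, so

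$$|\bar h|^2\le2D^2(1-w_1),\qquad \operatorname{tr}(\Sigma^2)\le2D^4w_*(1-w_*).\tag{18}$$

We establish three facts for large $M$, with absolute constants.

(a) *If $x\ge0$, then $\mathbb E[1-w_1]\le Ce^{-x}$.* Outside an event of probability at most $2e^{-x^2/32}+e^{-x}$,

$$z_1\ge-x/4,\qquad \max_{i\ge2}z_i\le D_*+x/4,\qquad \sum_{i\ge2}e^{D_*z_i}\le e^{D_*^2+x}.$$

Then $S\le\exp(DD_*+x^2/4+x)$, and so $1-w_1\le Se^{-D^2+Dx/4}\le e^{-Dx/2+x}\le e^{-x}$.

(b) *If $x=-y\le0$, then $\mathbb E[w_*]\le Ce^{-y}$.* The sum $\sum_{i\ge2}e^{Dz_i}1_{\{z_i\le D_*\}}$ has mean at least $\frac14e^{DD_*+y^2/2}$, and each of its terms is at most $e^{DD_*}$. By Chebyshev's inequality it exceeds half its mean, except with probability at most $16e^{-y^2/2}$.

All unnormalized weights are at most $e^{DD_*+y}$ unless $z_1>y$ or some $z_i>D_*+y/D_*$. This exception has probability at most $e^{-y^2/2}+e^{-y}$. Outside both exceptions, $w_*\le8e^{y-y^2/2}$.

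(c) *As $M\to\infty$, uniformly for bounded $x$, both $w_*(1-w_*)$ and $|\bar h|^2/D^2-1_{\{z_1<-x\}}$ tend to zero in probability.* For suitable $\beta_M=D_*+o(1)$, the points $D_*(z_i-\beta_M)$ converge to a Poisson process with intensity $e^{-s}ds$ [11]. This process has a largest point, and the sum of $e^s$ over its points is infinite. Since $D/D_*\to1$, it follows that $\max_{i\ge2}e^{Dz_i}/S\to0$. Hence $\sum_{i\ge2}w_i^2\to0$.

Also $D^{-1}\log S-D_*\to0$. The lower bound comes from the largest term, and the upper bound from $\mathbb E[S]\le e^{DD_*+x^2/2}$. Therefore $w_1-1_{\{z_1>-x\}}\to0$, which proves (c).

**Step 2. Sum over strengths.** Let $U(D)=\mathbb E|\bar h|^2+\mathbb E\operatorname{tr}(\Sigma^2)$ in the one-digit problem. By (18) and (a), the first terms of $U(D_j)$ sum to $O(D_*^3)$.

By (b), the second terms with $D_j\le D_*/2$ sum to $O(D_*^5e^{-D_*/2})$. The remaining strengths are at least $1/2$ apart. By (a) and (b), their second terms are at most $CD_*^4(1+|x_j|)^4e^{-|x_j|}$, where $x_j=D_j-D_*$. By (c), they are $o(D_*^4)$ for bounded $x_j$. Thus, uniformly in $n$,

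$$\sum_jU(D_j)=o(D_*^4)\qquad(M\to\infty).\tag{19}$$

For $n\ge D_*^2$, some strength lies in $[D_*-1,D_*]$. By (c), its one-digit problem satisfies $\mathbb V[|\bar h|^2/2]\ge c_0D_*^4$ for an absolute constant $c_0>0$.

**Step 3. Separation within a block.** Fix $M$, and consider one block of the actual prior. Let $E_j$ be the event that its first incorrect digit is $j$. On $E_j$, the block component of $h$ has length at most $2D_j$.

Replacing an incorrect value $i$ of that digit by the true value $i^0$ preserves the prior. Because $\gamma\le1/5$, the log likelihood before the replacement minus that after it is at most

$$\Lambda=D_j(z_i-z_{i^0})-D_j^2/2.$$

Using $\min(1,e^\Lambda)\le e^{\Lambda/8}$, we get

$$\mathbb E\langle1_{E_j}\rangle\le Me^{-D_j^2/25}.\tag{20}$$

A block contributes at most $\mathbb E\langle|h|^2+|h|^4\rangle$ to $\mathbb E[u^2]$. By (20), we can choose $D^+\ge D_*$, independently of $n$, $J$, and $\theta_0$, so that the blocks having no strength in $[1/D^+,D^+]$ contribute at most 1 in total.

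At most $2D_*\log D^++1$ strengths lie in this interval, and for large $J$ they belong to different blocks. Consider one such block as $J\to\infty$. Its earlier digits have strengths at least $1/(\gamma D^+)$. By (20), errors in them contribute $o(1)$ to $\mathbb E\langle1+|h|^4\rangle$. Without such errors, $|h|\le2D^+$, and the later digits move $h$ by at most $2\gamma D^+\to0$. Hence $\bar h$ and $\Sigma$ approach their one-digit counterparts in $L^4$ and $L^2$ respectively, uniformly in $n$ and $\theta_0$.

For large $J$ and all $n\ge D_*^2$, the full posterior therefore satisfies

$$\mathbb E[u^2]\le\sum_jU(D_j)+2,\qquad \mathbb V[|\bar h|^2/2]\ge c_0D_*^4-1.$$

Choose $M$ by (19), and then choose $J$. This proves the first assertion. The second follows because $\mathbb V[c-g]\le\epsilon\mathbb V[g]$ implies $\mathrm{Corr}(g,c)\ge\sqrt{1-\epsilon}$. ∎

## 6 Discussion

### 6.1 Meaning of the inverse correlation

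Formula (4) supplies the explanation asked for in [17]. The generalization error is the average change of $F_n-nL_{0,n}$ when a point is added. The LOO error is minus its average change when a point is deleted. They are forward and backward derivatives of one process, analogous to those of Nelson [9].

Each operation changes both the normalized data $\xi_n$ and the scale $\sqrt n$. The change of the data contributes $u/2$ to one error and $-u/2$ to the other. The change of scale contributes $v/2$ to both.

Near the source, the prior of an analytic model looks like a cone, which keeps its shape under magnification. Then $v$ is constant, and only the opposite terms fluctuate. A spiral turns under magnification, so $v$ is random and can dominate.

### 6.2 Scope of the results

Theorem 3 does not contradict [14, 16, 17], whose expansions rely on an analytic log density. For normal location models with analytic loss, it shows together with Corollary 1 that analyticity of the mean can be weakened to $C^\infty$, but not to any fixed finite smoothness. It also shows that the same $1/n$ coefficient at all large sample sizes is not enough for the adjusted cross validation to improve on LOO in mean square error.

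Theorems 2 and 3 match in their order in $\lambda$ for each fixed $N\ge5$, since zero coordinates can be appended to $\mu$. We have not determined the best dependence on $N$, or the extremal order for $N\le4$. The prior in Theorem 4 has no density, and we do not assert that $\mathbb E[g_n]$ converges there.

## 7 Conclusion

Under the assumptions of Theorem 1, the inverse correlation law is equivalent to regular variation of all direction-weighted prior volumes. The average loss and the prior, which determine the RLCT, do not determine even the sign of the correlation. In finitely smooth normal location models with the usual learning curve, the correlation can be $1-O(\lambda^{-1/2})$, and the adjusted cross validation with an equal split can lose a factor of order $\sqrt\lambda$. Under the assumptions of Theorem 2, neither order can be exceeded in fixed dimension.
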